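# THE COST OF MAX-MIN BELIEF REVISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camps, Mora and Saumell decide about logically constrained issues by iterating a max-min transformation of degrees of belief. We study how far their procedure can be shortened. With the Blake canonical form on $n\ge4$ atoms, the largest possible number of steps is exactly $2n-4$. Determining whether a proposition is accepted is $\Theta_3^p$-complete, even for clauses of at most three literals and consistent voters. For doctrines given by arbitrary formulas, recognising that one step always suffices is $\Pi_2^p$-complete, whereas recognising that it suffices for a given literal whenever this literal is accepted is $\Pi_3^p$-complete. For certain definite Horn doctrines, every max-min network with constants $0$ and $1$ that reproduces the decisions has at least $2^{n^{1/11}}$ gates. Finally, recognising disjoint resolvability is coNP-hard.

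**Classification MSC2020:** *03B42, 68Q17, 68T37, 91B14.*

## 1 Introduction

**1.1** In 2010 Rosa Camps, Xavier Mora and Laia Saumell proposed a general way out of the doctrinal paradox [7]. The logical constraints, or *doctrine*, are written as the conjunction of all their prime implicates, the so-called Blake canonical form. Each implication so obtained passes on to its conclusion the degree of belief of its weakest premise. This is repeated until nothing changes. A proposition is then accepted if it is believed more than its negation.

Consider, for instance, the doctrine $t\leftrightarrow p\land q$. Suppose that 40% of a jury affirm $t$, that 60% deny it, and that nobody speaks about $p$ or $q$. The first step gives belief $.4$ to both $p$ and $q$. Stopping here would accept them while rejecting $t$. A second step gives belief $.4$ also to $\bar p$ and $\bar q$, which removes the inconsistency. However, this new belief ultimately rests on both $t$ and $\bar t$.

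**1.2** Because of such derivations, [7] pays special attention to the *unquestionable* doctrines, for which one step always suffices. It also shows that the Blake canonical form, which can be very long, may be replaced by any equivalent prime form that is *disjoint-resolvable*. A remark in [7: §4.2] asks whether the latter property can be recognised without generating the canonical form. Both properties are checked by hand for several voting doctrines in [8].

So one would like to know how many steps may be needed, whether the result can be reached in a cheaper way, and how hard it is to recognise the favourable cases.

**1.3** The Kemeny, Slater, Young and ranked agenda rules of judgment aggregation all lie within the second level of the polynomial hierarchy [10]. A single step of the present method is a form of argumentative inference [4], and the existence of an argument is known to be $\Sigma_2^p$-complete [14; see also 9]. For definite Horn formulas, Adaricheva, Nourine and Vilmin prove the NP-completeness of a closely related one-step problem [1: Thm. 1]. These results do not determine the complexity of the final decision, since later steps can erase the distinctions made by the first one.

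Concerning short forms, the closest notion is propagation completeness [12: Thm. 3.7], whose recognition is coNP-complete [3]. Kučera and Savický give Horn formulas whose propagation complete forms are exponentially long, but auxiliary atoms bring these examples back to linear length [12: Thm. 3.3]. Bessiere et al. use monotone circuits to obtain lower bounds that survive auxiliary atoms, for constraints whose mere satisfiability test requires large monotone circuits [5]. Horn doctrines are not of that kind.

**1.4** The main results of this article are the exact number of steps (Theorem 3.1), the exact complexity of the decision (Theorem 3.3), and that of unquestionability for doctrines given by arbitrary formulas (Theorem 3.8). The decision lies at the third level of the hierarchy, above the rules just mentioned. Unquestionability also has a third-level definition, but a duality argument brings it down to the second level. No such descent is possible for the weaker property of being unquestionable *when accepted*, unless the hierarchy collapses. Theorems 4.2 and 4.3 give lower bounds that hold already for definite Horn doctrines.

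Four sections follow. 2: Setting up the problem. 3: Constructions and main results. 4: Application to definite Horn doctrines. 5: Discussion and interpretation of the results.

## 2 Setting up the problem

**2.1** Let $\Pi$ be the set of literals on $n$ atoms. We write $\bar S=\{\bar\alpha\mid\alpha\in S\}$, $S+\alpha=S\cup\{\alpha\}$ and $S-\alpha=S\setminus\{\alpha\}$. A **doctrine** is a propositional formula. Its **models**, or consistent truth assignments, are identified with their sets of true literals. As in [7], we assume that every literal belongs to some model.

A set of literals is **satisfiable** if some model contains it, and it **entails** $p$ if all such models contain $p$. A **circuit** is a minimal unsatisfiable set. The circuits $\{p,\bar p\}$ are called trivial. By negating the circuits one gets the clauses of the Blake canonical form together with the clauses $p\lor\bar p$.

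**2.2** For a **valuation** $v:\Pi\to[0,1]$, one step of the method is
$$v'_p=\max_{\substack{M\text{ circuit}\\ \bar p\in M}}\ \min_{\alpha\in M-\bar p}v_\alpha .$$
The iterates increase up to a fixed point $v^*$. A literal $p$ is **accepted**, and $\bar p$ is **rejected**, when $v^*_p>v^*_{\bar p}$.

For $S\subseteq\Pi$, let $S'$ consist of the literals $p$ such that some circuit $M\ni\bar p$ satisfies $M-\bar p\subseteq S$. We call $S$ **closed** if $S'=S$, and we denote by $S^*$ its least closed superset. If $S=\{\alpha\mid v_\alpha\ge\theta\}$, then $S'$ and $S^*$ are the corresponding level sets of $v'$ and $v^*$. Moreover,
$$p\in S'\iff\text{some satisfiable subset of $S$ entails $p$.}\tag{1}$$
In fact, $M-\bar p$ is satisfiable and entails $p$. Conversely, if a satisfiable $T$ entails $p$, then $T+\bar p$ contains a circuit, which must contain $\bar p$. Notice also that $S^*=S'$ when $S$ is satisfiable, and that $\bar M\subseteq S'$ for every circuit $M\subseteq S$.

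The doctrine is **unquestionable for $p$** if $v^*_p=v'_p$ for all $v$. Equivalently, $p\in S^*$ implies $p\in S'$ for all $S$. It is **unquestionable** if this holds for every literal. It is **unquestionable for $p$ when accepted** if $v^*_p=v'_p$ whenever $p$ is accepted. Equivalently, that implication holds whenever $\bar p\notin S^*$.

**2.3** A **partial assignment** is a set $\sigma\subseteq\Pi$ disjoint from $\bar\sigma$. Imposing it on a model $u$ gives the truth assignment $\sigma\circ u=\sigma\cup(u\setminus\bar\sigma)$. Following [7: §4.5], $\sigma$ is **autarkic** if every circuit that meets $\sigma$ also meets $\bar\sigma$.

**Lemma 2.1.** *For a partial assignment $\sigma$, the following are equivalent:* (a) *$\sigma$ is autarkic;* (b) *$\sigma\circ u$ is a model for every model $u$;* (c) *$\Pi\setminus\bar\sigma$ is closed. In this case, if $S$ avoids $\bar\sigma$ then so does $S^*$.*

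*Proof.* A circuit inside $\sigma\circ u$ would meet $\sigma$ and avoid $\bar\sigma$, so (a) implies (b). Conversely, let a circuit $M$ contain $\alpha\in\sigma$ and avoid $\bar\sigma$. Any model $u\supseteq M-\alpha$ then gives $M\subseteq\sigma\circ u$. The existence of such $M$ and $\alpha$ is also exactly the failure of (c). The last statement follows from (c). ∎

**2.4** We use polynomial-time many-one reductions. The class $\Theta_3^p$ consists of the problems solvable in polynomial time with logarithmically many queries to a $\Sigma_2^p$ oracle. The truth of quantified Boolean formulas with prefixes $\exists\forall$, $\forall\exists$ and $\forall\exists\forall$ is complete for $\Sigma_2^p$, $\Pi_2^p$ and $\Pi_3^p$ respectively.

We will use a standard device from the theory of abduction [9]. Let $\psi$ be built from literals by $\land$ and $\lor$. Putting **switches** on some of its variables means replacing each literal $\lambda$ on these variables by a new atom $[\lambda]$. The resulting formula $\psi^\circ$ is monotone in the switches. For an assignment $\xi$ we put $[\xi]=\{[\lambda]\mid\lambda\in\xi\}$.

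## 3 Constructions and main results

**3.1 The number of steps.** We count only the steps that change the valuation.

**Theorem 3.1.** *For $n\ge4$, the largest number of steps needed to reach $v^*$, over all doctrines on $n$ atoms and all valuations, is $2n-4$.*

*Proof.* By §2.2 it suffices to consider sequences of sets $S_{t+1}=S_t'$.

*The example.* Take atoms $g,x_1,\dots,x_m$, where $m=n-1$. Put $g_i=g$ for odd $i$ and $g_i=\bar g$ for even $i$. The doctrine is
$$g_1\to x_1,\qquad g_i\land x_{i-1}\to x_i\quad(2\le i\le m),\qquad g_{m-1}\land x_{m-1}\to\bar x_m .$$
Every literal is satisfiable. Let $S_0=\{g,\bar g\}$. Any satisfiable set remains so after adding a suitable one of $g,\bar g$. By (1), a step therefore consists in applying in parallel the two doctrines obtained by fixing $g$.

Each of these splits into blocks on disjoint atoms. A block is the unit $x_1$, a single implication $x_{i-1}\to x_i$, or the chain $x_{m-2}\to x_{m-1}\to\bar x_m$. Thus the only inferences available are the unit, these implications, $x_{m-2}\to\bar x_m$, and their contrapositives. Hence $x_i$ arrives at step $i$, and $\bar x_i$ at step $2m-1-i$. In particular, $\bar x_1$ arrives at step $2n-4$.

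*The upper bound.* Suppose that $S_0\subsetneq\dots\subsetneq S_k$ with $k\ge2n-3$. Then $S_0$ contains a circuit, so $|S_0|\ge2$ and $|S_1|\ge3$. Put $e=\sum_{t=2}^k(|S_t\setminus S_{t-1}|-1)$. Counting literals gives
$$|S_1|+e\le4.\tag{2}$$
Let $Z=S_1\cap\bar S_1$. It contains every circuit of $S_0$. In particular, if $|Z|=2$ then $Z\subseteq S_0$. Since $k>n$, some atom outside $Z$ eventually has both of its literals present. Let $t+1\ge2$ be the first step at which this happens.

Case (a): $S_t$ contains a circuit $M$ with a literal $\alpha\notin Z$. No literal of $Z$ arrives at step $t$. This is clear for $t\ge2$, and for $t=1$ it holds because $\alpha\in S_1$ and (2) force $|Z|=2$. Since $\bar\alpha\notin S_t$, some $\beta\in M-\alpha$ arrives at step $t$. Since $\bar\beta\notin S_t$, so does some $\gamma\in M-\beta$. Both $\bar\beta$ and $\bar\gamma$ then arrive at step $t+1$. For $t\ge2$ we get $e\ge2$. For $t=1$ we get $|S_1|\ge4$ and $e\ge1$. Either conclusion contradicts (2).

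Case (b): there is no such circuit. Let $p\notin Z$ satisfy $p,\bar p\in S_{t+1}$. Neither literal lies in $S_t$, for otherwise the circuit producing the other one would lie in $S_t$. By (2), $e=1$ and $|S_1|=3$. Hence $S_0=Z$ is a pair $\{g,\bar g\}$, and step $t$ adds a single literal. The sets $S_t-g$ and $S_t-\bar g$ contain no circuit, so they are satisfiable. By (1), the literal added at step $t$ is entailed by, say, $S_{t-1}-g$. All the consequences of $S_t-g$ are then consequences of $S_{t-1}-g$, and so they lie in $S_t$. Therefore the satisfiable set $S_t-\bar g$ entails both $p$ and $\bar p$, which is absurd. ∎

**3.2 The decision.** In order to obtain short clauses we need auxiliary atoms that never take part in the propagation. This is achieved by a symmetry like the one used in [12: Prop. 4.4].

**Lemma 3.2.** *Let $\Gamma(x,z)$ be a formula such that every literal on $x$ lies in a model of $P=\exists z\,\Gamma$. One can build in polynomial time a conjunctive normal form $\Phi$, with clauses of at most three literals, on $x$ and further hidden atoms, such that:*

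(a) *The models of $P$ are the restrictions of those of $\Phi$. From a model of $\Gamma$ one can compute in polynomial time a model of $\Phi$ with the same $x$.*

(b) *Negating all hidden atoms preserves the models of $\Phi$.*

(c) *For any set $S$ of literals on $x$, both $S'$ and $S^*$ are the same for $\Phi$ as for $P$.*

*Proof.* Replace $x$ by a hidden copy $\hat x$. By naming subformulas, convert $\Gamma(\hat x,z)$ into clauses $\lambda_1\lor\lambda_2\lor\lambda_3$, with repetitions allowed. Introduce a common hidden atom $g$ and one hidden atom $w$ per clause. Replace each clause by the requirement that neither $(\lambda_1,\lambda_2,w)$ nor $(\bar w,\lambda_3,g)$ consist of three equal values. Finally, require $x_i=\hat x_i\oplus g$ for every $i$.

Each constraint involves at most three atoms and is invariant as in (b). When $g$ is false we have $x=\hat x$, and a suitable $w$ exists exactly when its clause is true. Together with (b), this gives (a). By (b), no satisfiable set of literals on $x$ entails a hidden literal. So (c) follows from (a) and (1). ∎

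**Theorem 3.3.** *Given a doctrine, a rational valuation and a literal $p$, deciding whether $p$ is accepted is $\Theta_3^p$-complete. This remains true when the doctrine is a conjunction of clauses of at most three literals and the valuation is the average of a given list of models.*

*Proof.* The relation $p\in S^*$ is in $\Sigma_2^p$. By (1), one guesses a derivation of at most $2n$ literals, with a set of premises and a model of those premises for each one, and then checks the entailments. Since $v^*$ takes only values of $v$, binary search finds $v^*_p$ and $v^*_{\bar p}$ with $O(\log n)$ queries.

For hardness we start from formulas $Q_j=\exists y\,\forall z\,\psi_j(y,z)$, $1\le j\le k$, at least one of them true. The question is whether the largest index $r$ of a true one is odd. This problem is $\Theta_3^p$-hard. In fact, pad an oracle computation to a fixed logarithmic number of queries. For each answer string $w$, read as a binary number, form a sentence saying that all the affirmative answers in $w$ are right. The correct string is the largest one whose sentence is true. Place the sentence at index $2w+1$ or $2w+2$ according as $w$ leads to acceptance or rejection, and fill the other places with false sentences.

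Put switches on $y$, and take new atoms $c,d_1,\dots,d_k,p$ and disjoint copies $z^j$ of $z$. Let $p_j=p$ for odd $j$ and $p_j=\bar p$ for even $j$. We apply Lemma 3.2, hiding the $z^j$, to the conjunction $\Gamma$ of
$$\neg\big(c\land[y_i]\land[\bar y_i]\big)\quad\text{for all } i,\tag{3}$$
$$c\land d_j\land\psi_j^\circ(z^j)\to p_j\quad\text{for all } j.\tag{4}$$

There are three groups of $2k$ voters, who affirm the following atoms and deny the others:

- The first group affirms $c$, $p$, all $[y_i]$, and the $d_j$ with odd $j$.
- The second affirms $c$, all $[\bar y_i]$, and the $d_j$ with even $j$.
- The third affirms all $[y_i]$ and all $[\bar y_i]$. Besides, $k$ of its members affirm $p$, and $k+j$ of them affirm $d_j$.

Every voter satisfies $\Gamma$. Extend each one to a model of $\Phi$, and add a twin with all hidden atoms negated. The average $v$ equals $\frac23$ on $c$ and the switches, $\frac12+\frac j{6k}$ on $d_j$, and $\frac12$ on $p$ and the hidden atoms. In particular, every literal lies in a model. The level set at $\theta=\frac12+\frac r{6k}$ is the set $S$ formed by $c$, the switches and $d_r,\dots,d_k$.

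By Lemma 3.2(c) we may compute in $P$. If $\eta$ witnesses $Q_r$, then $[\eta]\cup\{c,d_r\}$ is satisfiable and entails $p_r$. So $p_r\in S'$.

On the other hand, $\sigma=\{p_r,\bar d_1,\dots,\bar d_{r-1}\}$ is autarkic for $P$. Imposing it preserves (3) and ensures (4) for $j\le r$. Let $j>r$. If $c$ is true, then (3) confines the true switches to some $[\eta]$. Since $Q_j$ is false and $\psi_j^\circ$ is monotone, some $z^j$ falsifies $\psi_j^\circ$. Thus (4) can be satisfied for these $j$ too.

Lemma 2.1 now gives $\bar p_r\notin S^*$. Therefore
$$v^*_{p_r}\ge v'_{p_r}\ge\theta>v^*_{\bar p_r},\tag{5}$$
and $p$ is accepted exactly when $r$ is odd. ∎

*Remark.* By (5), the lower bound applies to every revision that lies between $v'$ and $v^*$. In particular, truncating the iteration does not help.

**3.3 Short certificates against unquestionability.** Throughout this subsection a literal $p$ is fixed. A **candidate** for $S$ is a partial assignment $\sigma$ with $\bar p\in\sigma$ and $\bar\sigma\cap S=\emptyset$. By Lemma 2.1, an autarkic candidate shows that $p\notin S^*$. The next result is akin to Kullmann's duality between autarkies and resolution [13].

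**Proposition 3.4.** *A doctrine is unquestionable for $p$ if and only if every $S$ with $p\notin S'$ has an autarkic candidate.*

*Proof.* Sufficiency has just been observed. For necessity, let $X\supseteq S$ be maximal subject to $p\notin X'$. Unquestionability gives $p\notin X^*=(X^*)'$, so $X$ is closed. Also $\bar p\in X$, because a satisfiable set containing $\bar p$ cannot entail $p$.

Let $q\notin X$. By maximality, there is $T\subseteq X$ such that $T+q$ is satisfiable and entails $p$. Since $T$ does not entail $p$, the set $T+\bar p\subseteq X$ is satisfiable. It entails $\bar q$, whence $\bar q\in X$. Thus $X=\Pi\setminus\bar\sigma$ for a partial assignment $\sigma$. This is a candidate for $S$, and it is autarkic by Lemma 2.1. ∎

A counterexample to this condition involves two negative statements: $p\notin S'$, and no candidate is autarkic. We will certify them by the following objects.

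- A **cover** of $S$ is a list of partial assignments such that, for every model $u$, some $\sigma$ in the list makes $\sigma\circ u$ a model containing $(S\cap u)+\bar p$. By (1), a cover shows that $p\notin S'$.
- An **obstruction** for $S$ is a list of models such that, for every candidate $\sigma$, some $u$ in the list makes $\sigma\circ u$ fail to be a model. An obstruction shows that no candidate is autarkic.

The following lemma is an instance of a known halving argument [11; see also 6].

**Lemma 3.5.** *Every $S$ has a cover or an obstruction of length at most $2n+1$.*

*Proof.* Say that a candidate $\sigma$ fits a model $u$ if $\sigma\circ u$ is a model. This model then contains $(S\cap u)+\bar p$. Start with all the models and all the candidates.

If at least half of the remaining pairs fit, some candidate fits at least half of the remaining models. Add it to the cover and delete those models. Otherwise, some model is not fitted by at least half of the remaining candidates. Add it to the obstruction and delete those candidates.

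Stop when one of the two collections is empty, in which case the corresponding list is complete. Each collection starts with at most $4^n$ members, so it is halved at most $2n+1$ times. ∎

The lemma does not let us choose which certificate we get. The essential point is that, by changing the counterexample, one can get both.

**Theorem 3.6.** *A doctrine fails to be unquestionable for $p$ if and only if some set has both a cover and an obstruction, each of length at most $2n(2n+1)+1$.*

*Proof.* Sufficiency follows from Proposition 3.4. For necessity, take $S_0$ with $p\notin S_0'$ and without autarkic candidates. Call a list short if its length is at most $2n+1$.

Suppose first that $S_0$ has a short cover, and let $S\supseteq S_0$ be maximal with this property. By Lemma 3.5, every $S+q$ with $q\notin S$ has a short obstruction. Join these lists. Every candidate $\sigma$ for $S$ is a candidate for one of the sets $S+q$, unless $\bar\sigma=\Pi\setminus S$. If this exceptional candidate exists, it is also a candidate for $S_0$, so it is not autarkic. One further model then disposes of it, and we have an obstruction for $S$.

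Otherwise $S_0$ has a short obstruction. Let $S\subseteq S_0$ be minimal with this property. Every $S-s$ with $s\in S$ has a short cover. Join these lists. If a model $u$ misses some $s\in S$, then $S\cap u=(S-s)\cap u$, so $u$ is dealt with. If some models contain $S$, then $p\notin S'$ provides a model $w\supseteq S+\bar p$. Since $w\circ u=w$, adding $w$ to the list deals with all of them. So we have a cover of $S$. ∎

**3.4 The complexity of unquestionability.** For the lower bounds we need a localised version of [7: Thm. 4.8].

**Lemma 3.7.** *Let $s\in S^*\setminus S'$. There are a literal $r$ and non-trivial circuits $M\ni\bar r$ and $N\ni r$ such that $M-\bar r\subseteq S^*$, and such that $W=(M-\bar r)\cup(N-r)$ satisfies $\bar s\in W$ and $s\notin W'$.*

*Proof.* Take $X$ maximal subject to $S\subseteq X\subseteq S^*$ and $s\notin X'$. It is not closed, so we may choose $r\in X'\setminus X$ and a circuit $M\ni\bar r$ with $M-\bar r\subseteq X$. By maximality, some circuit $N\ni\bar s$ satisfies $r\in N-\bar s\subseteq X+r$. These circuits are non-trivial because $r\notin X$ and $r\ne s$. Finally, $W-\bar s\subseteq X$ gives $s\notin W'$. ∎

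**Theorem 3.8.** *For doctrines given by arbitrary propositional formulas:*

(a) *Being unquestionable is $\Pi_2^p$-complete, and so is being unquestionable for a given literal.*

(b) *Being unquestionable for a given literal when accepted is $\Pi_3^p$-complete.*

*Proof.* *Upper bounds.* Checking that two given lists are a cover and an obstruction is in coNP. By Theorem 3.6, the complements of the properties in (a) are in $\Sigma_2^p$. Property (b) says that every $S$ satisfies $p\notin S^*$, $\bar p\in S^*$ or $p\in S'$. These conditions are in $\Pi_2^p$ or $\Sigma_2^p$, so (b) is in $\Pi_3^p$.

*Construction.* Let $Q=\forall x\,\exists y\,\forall z\,\psi$, where $x$ and $y$ are non-empty. For part (a) we take $z$ empty. Put switches on $x$ and $y$, keep the variables $z$ as atoms, and add atoms $c,q,p$. We count $c$ among the switches. Write $E=\bigwedge_i([x_i]\lor[\bar x_i])$. The doctrine consists of
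$$\neg([y_j]\land[\bar y_j]),\quad\neg(c\land[x_i]),\quad\neg(c\land[\bar x_i])\qquad\text{for all }i,j,\tag{6}$$
$$E\land\textstyle\bigwedge_j[\bar y_j]\to q,\tag{7}$$
$$q\land c\land\textstyle\bigwedge_j[y_j]\to p,\tag{8}$$
$$E\land\psi^\circ\to p.\tag{9}$$
Any assignment with all switches false is a model. So is any assignment that satisfies (6) and makes $p$ and $q$ true. Hence every literal is satisfiable. Making a switch false, or making $p$ true, preserves models. By Lemma 2.1, neither $p$ nor a negated switch belongs to a non-trivial circuit.

For an assignment $\xi$ to $x$, let $W_\xi$ consist of $c$, the set $[\xi]$ and all the switches on $y$. From (7) and (8) we get $q\in W_\xi'$ and $p\in W_\xi''$. Since $\{p\}$ is autarkic, $\bar p\notin W_\xi^*$. We claim that
$$p\in W_\xi'\iff\exists y\,\forall z\ \psi(\xi,y,z).\tag{10}$$
If $\eta$ is a witness, then $[\xi]\cup[\eta]$ is satisfiable and entails $p$ by (9). Suppose instead that there is no witness, and let $T\subseteq W_\xi$ be satisfiable. By (6), $T-c\subseteq[\xi]\cup[\eta]$ for some $\eta$. Make exactly the switches in $T$ true, choose $z$ falsifying $\psi(\xi,\eta,z)$, make $p$ false, and make $q$ true exactly when $c\notin T$. Then (6), (8) and (9) hold. So does (7), because $c\in T$ forces $E$ to be false. Hence $T$ does not entail $p$, which proves (10).

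*If $Q$ is false,* (10) provides a set $W_\xi$ that violates all three properties of the theorem, the given literal being $p$.

*If $Q$ is true,* consider a non-trivial circuit $K$ containing a literal $\alpha$ on $q$ or on $z$. Take a model containing $K-\alpha$. We may assume that the switches outside $K$ are false, and that $p$ is true unless $\bar p\in K$. Making $\alpha$ true must violate a constraint. By the minimality of $K$ we obtain:

- If $\alpha$ is on $z$, then (9) is violated, so $\bar p\in K$.
- If $\alpha=q$, then (8) is violated, so $K$ consists of $q,c,\bar p$ and all $[y_j]$.
- If $\alpha=\bar q$, then (7) is violated, so $K$ consists of $\bar q$, some $[\xi]$ and all $[\bar y_j]$.

Suppose now that $s\in S^*\setminus S'$, and apply Lemma 3.7. Both $r$ and $\bar r$ lie in non-trivial circuits, so $r$ is a literal on $q$ or on $z$.

If it is on $q$, then $W=W_\xi+\bar p$ for some $\xi$. Every switch in $W$ belongs to a pair inside $W$ that is forbidden by (6), and $p\in W'$ by (10). So $\bar W\subseteq W'$, contrary to the lemma.

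Therefore $r$ is on $z$, and $\bar p\in M-\bar r\subseteq S^*$. This proves unquestionability for $p$ when accepted. When $z$ is empty, it proves unquestionability for all literals. ∎

## 4 Application to definite Horn doctrines

**4.1 Independent transversals.** Let $G$ be a graph whose vertex set $L$ is partitioned into non-empty sets $L_1,\dots,L_m$. A transversal of some of these parts chooses one vertex from each. Consider the atoms $t,y_0,\dots,y_m$ and $\ell\in L$, with the doctrine $\Phi_G$ formed by
$$y_{j-1}\land\ell\to y_j\quad(\ell\in L_j),\qquad y_0\land y_m\to t,\qquad\ell\land\ell'\to t\quad(\ell\ell'\text{ an edge}).$$
The chain and the conflict clauses come from [1: Thm. 1]. Our modification is to require $y_0$ again at the end of the chain, which stops belief from travelling backwards along it. A repeated literal plays a similar role in [12: §4.1].

The non-trivial circuits of a definite Horn doctrine are the sets $T+\bar h$, where $T\not\ni h$ is a minimal set of atoms that generates $h$ by forward chaining. In our case they are:

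(i) $\{\ell,\ell',\bar t\}$, for an edge $\ell\ell'$.

(ii) $\{y_i,\bar y_j\}\cup I$, for $0\le i<j\le m$ and a transversal $I$ of $L_{i+1},\dots,L_j$.

(iii) $\{y_0,y_i,\bar t\}\cup I$, for $1\le i\le m$ and an independent transversal $I$ of $L_{i+1},\dots,L_m$.

(iv) $\{y_0,\bar t\}\cup I$, for an independent transversal $I$ of all the parts.

In particular, the clauses of $\Phi_G$ are prime.

**Lemma 4.1.** *Let $U\subseteq L$. The valuation equal to $1$ on $S=U+\bar t$ and to $0$ elsewhere leads to rejecting $y_0$ if and only if $U$ contains an independent transversal of all the parts.*

*Proof.* No non-trivial circuit contains $\bar y_0$, so $y_0\notin S^*$. If the transversal exists, (iv) gives $\bar y_0\in S'$. Otherwise, put $X=S\cup\bar L\cup\{t\}$. Every circuit of types (ii)–(iv) has at least two literals outside $X$, and those of type (i) produce only members of $X$. So $X$ is closed, and $\bar y_0\notin S^*$. ∎

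**4.2 Auxiliary atoms.** A **max-min network** is an acyclic network of binary max and min gates whose inputs are the values $v_\alpha$ and the constants $0$ and $1$. It **reproduces the decision** on $y_0$ if it has outputs $F$ and $\bar F$ such that $\bar F(v)>F(v)$ exactly when $v^*$ rejects $y_0$.

Let us apply the iteration of [7] to any conjunctive normal form of length $\lambda$, the clauses $p\lor\bar p$ included. The form may involve auxiliary literals with fixed initial values $0$ or $1$. There are at most $\lambda$ steps, so we obtain a network with $O(\lambda^3)$ gates. This passage to circuits follows [5].

**Theorem 4.2.** *For infinitely many $n$ there is a definite Horn doctrine on $n$ atoms, with $O(n^2)$ prime clauses of three literals, such that every max-min network reproducing the decision on a certain atom has at least $2^{n^{1/11}}$ gates. The same bound holds for the length of any conjunctive normal form whose iteration reproduces that decision, even with auxiliary literals of fixed initial values $0$ or $1$.*

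*Proof.* Alon and Boppana [2] proved that, for $k=\lfloor\frac14(N/\log N)^{2/3}\rfloor$, monotone Boolean circuits that detect a $k$-clique in a graph on $N$ vertices have size $\exp\Omega((N/\log N)^{1/3})$.

Let $G$ have one part for each pair $1\le i<j\le k$, consisting of the injective maps $\{i,j\}\to\{1,\dots,N\}$. Two maps are adjacent when they disagree at a common argument. Then $\Phi_G$ has $n\le N^{10/3}$ atoms.

Given a graph $H$ on $N$ vertices, let $U$ consist of the maps whose image is an edge of $H$. It contains an independent transversal of all the parts exactly when $H$ has a $k$-clique. Feed the valuation of Lemma 4.1 to the network. Its outputs become monotone Boolean functions of the edges of $H$. For the complete graph $y_0$ is rejected, so $F=0$. By monotonicity, $F=0$ for every $H$. Therefore $\bar F$ detects $k$-cliques.

Both bounds follow for large $N$, since $n^{1/11}=o((N/\log N)^{1/3})$. ∎

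**4.3 Disjoint resolution.** Resolving $\phi\lor h$ with $\chi\lor\bar h$ is called **disjoint** when $\phi$ and $\chi$ share no literal. A form is **disjoint-resolvable** when such resolutions, together with absorptions, can turn it into the Blake canonical form [7: §4.2].

**Theorem 4.3.** *Recognising disjoint resolvability is coNP-hard, even for prime definite Horn forms with three literals per clause.*

*Proof.* The existence of an independent transversal is NP-complete. In fact, one can take the clauses of a formula as the parts and join complementary occurrences of literals. So it suffices to show that $\Phi_G$ is disjoint-resolvable exactly when there are no circuits of type (iv).

The clauses that correspond to (ii) are obtained by disjoint resolution along the chain. Those that correspond to (iii) with $i<m$ are obtained by one more resolution with $y_0\land y_m\to t$, which is disjoint because $i\ge1$. In the absence of (iv), this produces the whole canonical form.

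Conversely, suppose that a clause corresponding to (iv) is a disjoint resolvent. Resolution preserves the definite Horn character. So its parents are non-tautological implicates $\bigwedge T_1\to h$ and $h\land\bigwedge T_2\to t$, where $T_1$ and $T_2$ partition $I+y_0$. Since $T_1$ generates $h\ne t$, we have $h=y_j$ for some $j\ge1$, and $y_0\in T_1$. But then $T_2+h$ contains neither $y_0$ nor an edge, so it does not generate $t$. ∎

**4.4 Equivalence relations.** Unquestionability is delicate even in familiar cases. For the doctrine of an equivalence relation on $\{x,y,z\}$, take $S=\{e_{xy},e_{yz},\bar e_{yz}\}$. Then $\bar e_{xz}\in S'$, and so $\bar e_{xy}\in S''$. However, both maximal satisfiable subsets of $S$ contain $e_{xy}$, so $\bar e_{xy}\notin S'$. Thus the unquestionability asserted in [7: §5.2] fails for the negative literals. The single-link formula for the positive ones is not affected.

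## 5 Discussion and interpretation of the results

**5.1** The length of the Blake canonical form might have been a mere defect of presentation. Theorems 3.3 and 4.2 show that the cost belongs to the decisions themselves, and the second of them needs no complexity assumption. Theorem 4.3 answers the question of [7: §4.2] about disjoint resolvability in the following sense: there is no polynomial-time test unless $\mathrm P=\mathrm{NP}$.

Unquestionability was introduced in order to exclude dubious sources of belief, but it also has a computational meaning. Under this hypothesis, $p\in S^*$ is certified by a satisfiable argument, and $p\notin S^*$ by an autarkic candidate (Proposition 3.4). Both acceptance and non-acceptance then have certificates that can be checked in coNP. So the decision comes down to the second level of the hierarchy.

**5.2** Some restrictions should be kept in mind. The examples behind Theorems 3.1 and 4.2 use unbalanced valuations, as allowed in [7], whereas Theorem 3.3 uses complete and consistent voters. The exponent $1/11$ is not claimed to be optimal. Finally, the upper bounds of Theorem 3.8 apply in particular to conjunctive normal forms, but its lower bounds use general formulas. Lemma 3.2 does not transfer them, because unquestionability also involves valuations that give belief to the hidden literals. The exact complexity of that recognition problem for conjunctive normal forms is left open.
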